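# On the price of switching between data sources: a sharp power law in the number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an agent that moves on $n$ states by following, at each step, one of many sources. Each source is optimal for a Kullback-Leibler control task close to the agent's own: the mismatch at step $k$ is at most $\delta_k$ for all sources, and $\sum_k\delta_k\le\Delta$. Any single source then has regret at most $\Delta^2/8$. We ask how large the regret can become when the agent switches between sources by an arbitrary rule. The worst case over all horizons, numbers of sources and rules is finite. For fixed $\Delta$ and $n\to\infty$, it equals $n^{\sinh^2(\Delta/2)+o(1)}$. The exponent is approached with $O(\ln n)$ sources, both by polling them in turn and by running the optimal selection in a receding window of any fixed length.

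## I. INTRODUCTION

An agent that crowdsources its behavior assembles a trajectory from pieces of other agents' plans. Garrabé and Russo [1] showed how to choose the pieces optimally when the whole horizon can be planned at once. In operation the choice is often made differently: sources may be polled in turn, may be temporarily unavailable, or may be ranked over a short window. Two questions follow: *if every source is nearly right, can switching make the agent badly wrong? And what limits the damage?* We show that the damage can be large. It is nevertheless limited by the size of the state space, regardless of the horizon and of the number of sources.

*Related Work:* the crowdsourcing problem was introduced in [2], within the Kullback-Leibler (KL) control framework of [3], [4]. Its integer version is solved in [1], which also states a regret bound linear in the mismatch between tasks (see Remark 2). Mixtures of sources are optimized in [5], where the algorithm is deployed with a receding window of five steps. The usual tool for analyzing switching is the performance difference lemma [6], recently applied to routing between language models in [7]. It yields the horizon times a per-step error, which here is $N\Delta^2/8$. Sets of laws closed under switching are called m-stable in mathematical finance [8].

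Our proofs borrow three ideas. First, a uniform bound on a KL divergence controls the reversed divergence at exponential cost. This is known for Muckenhoupt weights [9], [10] and is related to the theory of BMO martingales [11]. Second, entropy limits the total movement of a martingale of probabilities [12]. Third, our lower bound uses feedback queries in the style of [13], [14] and the CUSUM stopping rule [15], [16].

*Contributions:* let $\gamma:=\sinh^2(\Delta/2)$. For finite state spaces, and under the mismatch assumption above:

1. We prove that every rule has regret at most $e(1+\Delta)\gamma\ln(2n)\,(2n)^\gamma$ (Theorem 1).
2. We construct instances on which round-robin and receding-horizon selection have regret of order at least $\min\{N,n^{\gamma-\varepsilon}\}$, where $N$ is the horizon (Theorem 2).
3. We show that the same exponent describes how much reward optimal selection can extract from sources that track the agent's target, when rewards are nonnegative and the target itself collects little (Proposition 1).

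To our knowledge, neither the exponent nor a bound free of both the horizon and the number of sources was known.

*Mathematical Preliminaries:* we write $a:b$ for the integers from $a$ to $b$. The KL divergence is $\mathcal D(\cdot\|\cdot)$, entropy is $H$ and mutual information is $I$, all in nats. For Bernoulli laws we write $\mathrm{kl}(u\|v)$ and $H_2(u)$. The oscillation of a function is its maximum minus its minimum. Throughout, $\Delta>0$ and
$$
b:=e^\Delta,\qquad \mu(u):=1+(b-1)u,\qquad \gamma=\frac{(b-1)^2}{4b}.
$$

## II. THE SET-UP

The state space $\mathcal X$ has $n$ elements and the initial state $x_0$ is fixed. A *task* consists of target kernels $p_k(x'|x)$ and rewards $r_k:\mathcal X\to\mathbb R$, for $k\in1:N$. A law $Q$ on trajectories has cost
$$
\mathcal C\{Q\}:=\mathcal D(Q\|p)-\sum_{k=1}^N\mathbb E_Q[r_k(X_k)].
$$
The minimizer, or *oracle*, is the Markov law $P\propto p\exp(\sum_kr_k)$ [1, Lemma 2]. Its kernels are
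$$
\bar\pi_k(x'|x)\propto p_k(x'|x)\,e^{r_k(x')}\;\mathbb E_p\Big[e^{\sum_{l>k}r_l(X_l)}\,\Big|\,X_k=x'\Big].
$$
The *regret* of $Q$ is $\mathcal R\{Q\}:=\mathcal C\{Q\}-\mathcal C\{P\}$. As in [1], source $i\in1:S$ provides the oracle kernels $\pi_k^{(i)}$ of its own task $(p^{(i)},r^{(i)})$.

**Assumption 1.** Each $p_k^{(i)}$ has the same support as $p_k$. There are $\delta_k\ge0$ with $\sum_k\delta_k\le\Delta$ such that, for all $i$ and $k$, the *mismatch*
$$
e_k^{(i)}(x,x'):=\ln\frac{p^{(i)}_k(x'|x)}{p_k(x'|x)}+r_k^{(i)}(x')-r_k(x')
$$
has oscillation at most $\delta_k$ on this support.

**Remark 1.** If the bounds $l_k\le\ln(p^{(i)}_k/p_k)\le L_k$ and $|r_k^{(i)}-r_k|\le R_k$ of [1] hold for every source, we can take $\delta_k=L_k-l_k+2R_k$. It matters that the $\delta_k$ are common to all sources. Otherwise, with independent fair bits as target and source $k$ rewarding only the $k$-th bit, following source $k$ at step $k$ has regret proportional to $N$.

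**Lemma 1.** *Let Assumption 1 hold and put $G_k^{(i)}:=\exp\sum_{l\ge k}e_l^{(i)}(X_{l-1},X_l)$. Then:*

*(i) $\mathcal R\{Q\}=\mathcal D(Q\|P)$;*

*(ii) with expectations taken under the oracle kernels,*
$$
\frac{\pi_k^{(i)}(x'|x)}{\bar\pi_k(x'|x)}=\frac{\mathbb E[G_k^{(i)}\mid X_{k-1}=x,X_k=x']}{\mathbb E[G_k^{(i)}\mid X_{k-1}=x]};\tag{1}
$$

*(iii) from any state and time, the divergence between the path laws of a source and of the oracle, in either order, is at most $\Delta^2/8$.*

*Proof:* $\mathcal C\{Q\}-\mathcal D(Q\|P)$ does not depend on $Q$, which gives (i). From state $x$ at time $k-1$, the path law of source $i$ is that of the oracle reweighted by $G_k^{(i)}$, which gives (ii). For (iii), let $\psi(t):=\ln\mathbb E[(G_k^{(i)})^t]$. Then $\psi(0)=0$, and $\psi''\le\Delta^2/4$ because it is the variance of a variable with oscillation at most $\Delta$. The two divergences are $\psi'(1)-\psi(1)$ and $\psi(1)-\psi'(0)$, so Taylor's formula applies. ∎

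## III. THE WORST-CASE PROBLEM AND A LINK WITH OPTIMAL SELECTION

**Definition 1.** A *rule* assigns to each history $x_{0:k-1}$ nonnegative weights $\alpha_k^{(i)}$ with sum one. The agent then uses the kernel $\pi_k=\sum_i\alpha_k^{(i)}\pi_k^{(i)}$.

Three rules play a special role.

- *Optimal selection* minimizes $\mathcal C$ over weights in $\{0,1\}$ that depend on the time and the current state. It is computed in [1].
- *Round robin* uses the sources cyclically, in a fixed order.
- *Receding-horizon selection* with window $W\ge1$ solves, at each step $k$, the optimal selection problem for steps $k:\min\{k+W-1,N\}$ with no terminal cost. It applies the first decision, breaking ties arbitrarily.

**Problem 1.** Find the supremum $F(n,\Delta)$ of the regret over all horizons, all numbers of sources, all instances on $n$ states satisfying Assumption 1, and all rules.

Optimal selection does at least as well as any single source, so its regret is at most $\Delta^2/8$ by Lemma 1. Problem 1 asks how much of this guarantee is due to the sources alone.

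**Remark 2.** Proposition 1 in the arXiv version of [1] bounds the regret of optimal selection by $\sum_k(L_k-l_k+2R_k)$, where the constants refer only to the source picked at step $k$. Its proof does not use optimality, so it would suggest $F(n,\Delta)\le\Delta$. However, the proof cancels consecutive reward-to-go terms, which belong to different sources whenever a switch occurs.

The statement fails in that form. Take $N=2$, $\mathcal X=\{0,1\}$ and zero reward. Under the target, $X_1$ is a fair bit and $X_2=X_1$ with probability $3/4$. Both sources share this target. The only nonzero reward of source 1 is $x_2\ln3$, and that of source 2 is $x_1\ln3$. They set $X_1=1$ with probabilities $5/8$ and $3/4$, respectively, and only source 2 matches the target at step 2. Optimal selection therefore uses source 1 and then source 2. All the constants vanish, yet the regret is $\mathrm{kl}(5/8\|1/2)>0$.

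## IV. A REGRET BOUND FOR EVERY RULE

**Theorem 1.** *Let Assumption 1 hold and put $K:=\gamma\ln(2n)$. Then every rule satisfies*
$$
\mathcal R\{Q\}\le(1+\Delta)\,K\,(e^{K+1}-1)\le e(1+\Delta)\,\gamma\ln(2n)\,(2n)^\gamma .
$$

*Proof:* we first bound the divergence $\mathcal D(\bar\pi_k\|\pi_k)$ by the information that step $k$ carries about future states (Steps 1 and 2). We then sum these bounds under the oracle (Step 3) and pass to the agent's law (Steps 4 and 5).

**Step 1.** For a random variable $U\in[0,1]$, put
$$
J(U):=H_2(\mathbb EU)-\mathbb EH_2(U)=\mathbb E\,\mathrm{kl}(U\|\mathbb EU).
$$
Then $J\le\ln2$, and $J$ is convex in $U$ because $\mathrm{kl}$ is jointly convex. Since $\mu(u)^2=((1-u)+bu)^2\ge4bu(1-u)$, we have
$$
(\ln\mu-\gamma H_2)''(u)=\frac{\gamma}{u(1-u)}-\frac{(b-1)^2}{\mu(u)^2}\ge0,\tag{2}
$$
with equality at $u^*:=1/(1+b)$. Jensen's inequality gives
$$
-\mathbb E\ln\frac{\mu(U)}{\mu(\mathbb EU)}\le\gamma J(U).\tag{3}
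$$

**Step 2.** Constants added to the mismatches do not change (1), and we may increase $\delta_N$. So we assume $0\le e_l^{(i)}\le\delta_l$ and $\sum_l\delta_l=\Delta$. Put
$$
\lambda_l:=\frac{(e^{\delta_l}-1)\,e^{\delta_{l+1}+\dots+\delta_N}}{b-1}.
$$
These weights sum to one and do not depend on the source.

Fix a source and drop its index. With $G_{N+1}:=1$, we have
$$
G_l-G_{l+1}=(e^{e_l}-1)G_{l+1}=(b-1)\lambda_lV_l,
$$
where $V_l\in[0,1]$ is a function of $X_{l-1:N}$. Hence $G_k=\mu(\sum_{l\ge k}\lambda_lV_l)$.

Now fix $k$ and work under the oracle started from $X_{k-1}=x$. By (1),
$$
\frac{\pi_k^{(i)}(X_k|x)}{\bar\pi_k(X_k|x)}=\frac{\mu(U)}{\mu(\mathbb EU)}\le b,\qquad U:=\sum_{l\ge k}\lambda_lU_l,\quad U_l:=\mathbb E[V_l|X_k].\tag{4}
$$
For $l>k$, the Markov property gives $U_l=\mathbb E[v_l(X_{l-1})|X_k]$ for some $v_l:\mathcal X\to[0,1]$. Draw a bit $\xi$ with success probability $v_l(X_{l-1})$. By data processing,
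$$
J(U_l)=I(\xi;X_k)\le I(X_{l-1};X_k).
$$
For $l=k$ we use $J(U_k)\le\ln2$. The convexity of $J$, with the unused weight placed on the constant $0$, and (3) yield
$$
\mathcal D\big(\bar\pi_k(\cdot|x)\,\|\,\pi_k^{(i)}(\cdot|x)\big)\le\gamma\Big(\lambda_k\ln2+\sum_{l>k}\lambda_l\,I(X_{l-1};X_k\mid X_{k-1}=x)\Big).\tag{5}
$$
The right-hand side does not depend on $i$. By convexity, it also bounds $f_k:=\mathcal D(\bar\pi_k\|\pi_k)$, which is a function of the history $X_{0:k-1}$. Likewise, $z_k:=\pi_k/\bar\pi_k$ lies in $(0,b]$.

**Step 3.** Put $y_k:=\mathbb E_P[\sum_{j>k}f_j\mid X_{0:k}]$. For the oracle started from a given state at time $k$, and for $l>k+1$, the Markov property gives
$$
\sum_{j=k+1}^{l-1}I(X_{l-1};X_j|X_{j-1})=\sum_{j=k+1}^{l-1}\big(H(X_{l-1}|X_{j-1})-H(X_{l-1}|X_j)\big)\le\ln n.
$$
Summing (5) and using $\sum_l\lambda_l=1$, we obtain $0\le y_k\le K$.

**Step 4.** Let $\nu:=1+1/K$. Given $X_{0:k-1}$, we have $\mathbb E_P[\ln z_k]=-f_k$ and $\mathbb E_P[y_k]=y_{k-1}-f_k$. By Jensen's inequality,
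$$
\begin{aligned}
\mathbb E_Q[e^{-\nu y_k}\mid X_{0:k-1}]&=\mathbb E_P[e^{\ln z_k-\nu y_k}\mid X_{0:k-1}]\\
&\ge e^{-\nu y_{k-1}}e^{f_k/K}\ \ge\ e^{-\nu y_{k-1}}+e^{-K-1}f_k/K.
\end{aligned}
$$
Take expectations under $Q$ and sum over $k$. Since $y_N=0$ and $y_0\le K$,
$$
\mathbb E_Q\sum_kf_k\le K(e^{K+1}-1).\tag{6}
$$

**Step 5.** For $0<z\le b$,
$$
z\ln z-z+1\le(1+\Delta)(z-1-\ln z).
$$
Indeed, the right side minus the left vanishes at $1$ and has derivative $(1+\Delta)(1-1/z)-\ln z$. This is nonpositive for $z\le1$, because $\ln z\ge1-1/z$. It is nonnegative for $1\le z\le b$, because there $\ln z\le(1+\ln z)(1-1/z)$.

Averaging under $\bar\pi_k$ gives $\mathcal D(\pi_k\|\bar\pi_k)\le(1+\Delta)f_k$. The chain rule, Lemma 1(i) and (6) complete the proof. ∎

**Remark 3.** Steps 4 and 5 work with any uniform bound $K$ on $y_k$. Since $f_k\le\sum_i\mathcal D(\bar\pi_k\|\pi_k^{(i)})$, Lemma 1(iii) also allows $K=S\Delta^2/8$. For fixed $\Delta$, a regret that grows as a power of $n$ therefore requires $\Omega(\ln n)$ sources.

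## V. THE EXPONENT IS EXACT

The lower bound uses a random word that reveals a label slowly, in such a way that (3) is nearly tight.

**Lemma 2.** *Let $0<\varepsilon<\gamma$ and let $D\ge1$ be an integer. There exist:*

- *an integer $m\ge2$, a multiple $T$ of $D$, and sets $A_1,\dots,A_T\subseteq1:m$;*
- *a law $P_0$ of a word $Y_{1:T}$ over a finite alphabet, with $Y_t$ constant unless $t\equiv1\pmod D$;*
- *a label $\Theta=\Theta(Y_{1:T})\in1:m$,*

*such that the ratios*
$$
\zeta_t:=\frac{\mu\big(P_0(\Theta\in A_t\mid Y_{1:t})\big)}{\mu\big(P_0(\Theta\in A_t\mid Y_{1:t-1})\big)}
$$
*satisfy*
$$
-\sum_{t=1}^T\mathbb E_{P_0}\ln\zeta_t\ge(\gamma-\varepsilon)\ln m+2.
$$

*Proof:* see the Appendix. ∎

**Theorem 2.** *Fix $\Delta>0$, $0<\varepsilon<\gamma$ and $W\ge1$. There are constants $c_0,C_0>0$ such that, for all $n,N\ge C_0$, some instance with $n$ states, horizon $N$ and at most $C_0\ln n$ sources has the following properties.*

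*(i) Each source has the agent's task, except that its terminal reward exceeds the agent's by $0$ or $\Delta$ at each state. In particular, Assumption 1 holds.*

*(ii) Round robin and receding-horizon selection with window $W$ both have regret at least $c_0\min\{N,n^{\gamma-\varepsilon}\}$.*

*Proof:* we build a target that keeps writing labels into a circular register, and soon halts (Steps 1 and 2). Each source cares about one entry of the final register, so it biases the label currently being written there (Step 3). The accumulated bias prevents the halt, and the labels are overwritten before they matter (Steps 4 and 5).

**Step 1.** Apply Lemma 2 with $\varepsilon/2$ and $D=W+2$. Since $\mathbb E_{P_0}[\zeta_t|Y_{1:t-1}]=1$, the product $Q_0:=P_0\prod_t\zeta_t$ is a probability law. Its conditionals are $P_0(\cdot|Y_{1:t-1})\zeta_t$, and it differs from $P_0$. Define an integer score and a constant by
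$$
s(Y_{1:T}):=\Big\lfloor-\sum_t\ln\zeta_t\Big\rfloor-1,\qquad a:=(\gamma-\varepsilon/2)\ln m .
$$
Then
$$
\mathbb E_{P_0}[s]>a,\qquad\mathbb E_{Q_0}[e^s]\le e^{-1}.\tag{7}
$$
Let $w$ be a large integer and put $M:=wa$. Let $\rho_w$ be the probability that the scores of $w-1$ independent $P_0$-words sum to less than $M$. By (7) and the law of large numbers, $\rho_w\to0$ as $w\to\infty$.

**Step 2.** A *live* state consists of:

- a register $\sigma\in(1:m)^w$;
- a pointer $j\in1:w$;
- an integer counter $0\le c<M$;
- a word of length less than $T$ and of positive $P_0$-probability.

A *halted* state consists of a register only and is absorbing. Initially the register is arbitrary, $j=1$, $c=0$ and the word is empty.

At a live state, the target appends a symbol drawn from the conditional of $P_0$. When the word reaches length $T$, the same transition performs the updates
$$
\sigma_j\leftarrow\Theta,\qquad c\leftarrow\max\{0,c+s\},\qquad j\leftarrow j+1\ \text{(cyclically)},
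$$
and clears the word. If now $c\ge M$, the chain halts with the updated register. We call these $T$ steps a *block*. The horizon contains $B:=\lfloor N/T\rfloor$ blocks. In the remaining steps the target stays put and the agent's reward is zero.

During the blocks, a live state with a word of length $t$ has reward $\ln\zeta_t$ if $t\equiv1\pmod D$, and $-\ln\zeta_{t-W}$ if $t\equiv W+1\pmod D$. All other rewards of the agent are zero. Each reward is thus paid back $W$ steps later. The total is zero on every trajectory, so $P=p$.

The sources are indexed by $(j,t)\in(1:w)\times(1:T)$. Source $(j,t)$ has the additional terminal reward $\Delta\,\mathbf 1\{\sigma_j\in A_t\}$, which gives (i). We order the sources lexicographically. Round robin then uses source $(j,t)$ at step $t$ of every block with pointer $j$.

**Step 3.** We claim that, for both agents, the law $Q'$ of the word in a block, given any past that ends in a live state, converges to $Q_0$ as $w\to\infty$. The convergence is uniform in $N$, in the block and in the past.

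Only the steps $t\equiv1\pmod D$ are random. Consider such a step in a block with pointer $j$. The label $\Theta$ of this block is written to $\sigma_j$. It remains there at time $N$ unless the chain survives the next $w-1$ blocks. Survival forces their scores to sum to less than $M$. So under $P$, given the past and the current word, the label is overwritten with probability at most $\rho_w$.

For source $(j,t)$, the variable $G$ in (1) is $\mu(\mathbf 1\{\sigma_j\in A_t\})$ evaluated at time $N$. Hence the numerator and denominator in (1) are within $(b-1)\rho_w$ of those of $\zeta_t$, and all four are at least one. The kernel of source $(j,t)$ therefore converges uniformly to $Q_0(\cdot|Y_{1:t-1})$. This proves the claim for round robin.

For the receding-horizon agent, the other $W-1$ steps in the window are deterministic and carry no reward. A kernel $\pi$ at step $t$ thus has window cost
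$$
\mathcal D\big(\pi\|P_0(\cdot|Y_{1:t-1})\big)-\mathbb E_\pi\ln\zeta_t=\mathcal D\big(\pi\|Q_0(\cdot|Y_{1:t-1})\big).
$$
The selected kernel costs no more than that of source $(j,t)$, whose cost tends to zero uniformly. Pinsker's inequality gives the claim.

There are finitely many words, so for all large $w$ the claim and (7) imply
$$
\mathbb E_{Q'}[e^s]\le1,\qquad\mathcal D(Q'\|P_0)\ge d:=\tfrac12\mathcal D(Q_0\|P_0)>0.\tag{8}
$$

**Step 4.** Let $c_\beta$ be the counter after $\beta$ blocks, frozen at its last value once the chain halts. From $e^{\max\{0,c+s\}}\le1+e^ce^s$ and (8), we get
$$
\mathbb E_Q[e^{c_\beta}]\le1+\mathbb E_Q[e^{c_{\beta-1}}],\qquad\text{so}\qquad\mathbb E_Q[e^{c_\beta}]\le\beta+1.
$$
By Markov's inequality, the chain is live at the start of block $\beta$ with probability at least $1-\beta e^{-M}$. The expected number of blocks run is therefore at least
$$
\tfrac12\min\{B,\lfloor e^M/2\rfloor\}.\tag{9}
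$$
By the chain rule and (8), the regret is at least $d$ times (9).

**Step 5.** The construction uses at most $C_1w^2m^w$ states, where $C_1$ depends only on $\Delta$, $\varepsilon$ and $W$. Take the largest $w$ for which this is at most $n$, and add unreachable absorbing states to reach exactly $n$. Then $w=O(\ln n)$ and $m^w\ge n/(C_1m(w+1)^2)$. For large $n$,
$$
e^M=(m^w)^{\gamma-\varepsilon/2}\ge n^{\gamma-\varepsilon}.
$$
Finally, $S=wT=O(\ln n)$, and $B\ge N/(2T)$ whenever $N\ge T$. This proves (ii). ∎

Theorems 1 and 2 determine the growth rate in Problem 1.

**Corollary 1.** *For every fixed $\Delta>0$,*
$$
\lim_{n\to\infty}\frac{\ln F(n,\Delta)}{\ln n}=\sinh^2(\Delta/2).
$$

**Remark 4.** For fixed $\Delta$ and $\varepsilon$, and $n\to\infty$, the regret can be proportional to $N$ when $N\le n^{\gamma-\varepsilon}$. It is always $o(N)$ when $N\ge n^{\gamma+\varepsilon}$. The delayed repayments in Step 2 serve only to mislead the finite window; for round robin, the agent's reward can be taken to be zero.

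*The gain from optimal selection:* the same mechanism helps an agent that wants to depart from the target. Suppose that all sources track the target, in the sense that Assumption 1 holds relative to the task $(p,0)$. The agent has its own rewards $r_k\ge0$, unknown to the sources. Let $\tau>0$ bound the reward that the target collects from any state and time:
$$
\mathbb E_p\Big[\sum_{l\ge k}r_l(X_l)\,\Big|\,X_k=x\Big]\le\tau\quad\text{for all }k,x.
$$

**Proposition 1.** *In this setting, each single source collects expected reward at most $e^\Delta\tau$, and each rule collects at most $2\tau(F(n,\Delta)+\ln2)$. Conversely, fix $\Delta>0$ and $0<\varepsilon<\gamma$. For all large $n$ and all $N\ge n^\gamma$, there is an instance with rewards in $[0,\Delta+1]$ and $\tau=O(\ln n)$ on which optimal selection has cost at most $-n^{\gamma-\varepsilon}$.*

*Proof:* the path density of a source with respect to $p$ is at most $e^\Delta$, which gives the first bound.

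For the second we use Khas'minskii's argument [17]. Let $Z_k:=\sum_{l\ge k}r_l(X_l)$. For integers $q\ge1$, we have $Z_k^q\le q\sum_{l\ge k}r_l(X_l)Z_l^{q-1}$. Induction gives $\mathbb E_p[Z_k^q|X_k]\le q!\,\tau^q$, and so $\mathbb E_p[e^{Z_1/(2\tau)}]\le2$. The Gibbs variational inequality yields
$$
\mathbb E_Q[Z_1]\le2\tau\big(\mathcal D(Q\|p)+\ln2\big).
$$
Moreover, $\mathcal D(Q\|p)$ is the regret for the task $(p,0)$, so it is at most $F(n,\Delta)$.

For the converse, use the target of Theorem 2 with $\varepsilon/2$ and $W=1$. Give the sources only their additional terminal rewards; this does not change their path laws. Give the agent reward $\Delta+1$ at live states for $k\le BT$, and zero otherwise. Under $p$, every $w-1$ full blocks halt the chain with probability at least $1-\rho_w\ge1/2$. Thus $\tau=O(\ln n)$.

By (4), round robin pays divergence at most $\Delta$ for each step taken from a live state, and nothing otherwise. Its cost is therefore at most $\Delta$ minus the expected number of live times in $1:BT$. This number is at least (9), which has order at least $n^{\gamma-\varepsilon/2}$. Optimal selection does at least as well. ∎

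## VI. EXAMPLE

The effect is already visible with four states. A car enters a roundabout with two junctions, each leading to its own absorbing exit. It starts at junction 1. Under the target, it takes the current exit with probability $1/2$ and otherwise moves to the other junction. The agent's reward is zero. Navigation service $i\in\{1,2\}$ has terminal reward $\Delta$ at exit $i$.

Let $N\to\infty$. Exit probabilities are bounded below, so we may pass to the limit by dominated convergence. From a given junction, the target eventually leaves by the other exit with probability $1/3$. By (1), the service that prefers that other exit takes the current one with probability
$$
\chi=\frac1{2\mu(1/3)}=\frac3{2(b+2)}.
$$
Round robin starting with service 2 always consults the service that prefers the other exit. Its regret is $\mathrm{kl}(\chi\|1/2)/\chi$.

For $b=100$, that is $\Delta\approx4.6$, the two services alone have regrets of about $0.38$ and $0.99$. Alternating between them keeps the car circling for $68$ steps on average, and the regret is about $41.9$.

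## VII. CONCLUSIONS

We studied agents that switch between sources whose tasks obey a common mismatch profile of total size $\Delta$. On $n$ states, the worst-case regret is bounded independently of the horizon and of the number of sources. For fixed $\Delta$ it grows as $n^{\sinh^2(\Delta/2)+o(1)}$. Full-horizon optimal selection keeps the regret below $\Delta^2/8$, whereas any fixed receding window has the same worst-case exponent as an arbitrary rule. Our lower bound is asymptotic in $n$. The exact subpolynomial factor, and the sharp dependence on $\Delta$ for fixed $n$, are not determined here.

## APPENDIX

*Proof of Lemma 2:* put $\gamma':=\gamma-\varepsilon/2$. Since (2) is an equality at $u^*$, there is $\eta>0$ such that $[u^*-2\eta,u^*+2\eta]\subset(0,1)$ and $\ln\mu-\gamma'H_2$ is concave on this interval. Let $|u-u^*|\le\eta$, and let $U=u\pm\eta$ with equal probabilities. Concavity and Pinsker's inequality give
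$$
-\mathbb E\ln\frac{\mu(U)}{\mu(u)}\ge\gamma'J(U),\qquad J(U)\ge2\eta^2.\tag{10}
$$

Let $\Theta$ be uniform on $1:m$, and let $A_1,A_2,\dots$ run cyclically through all $2^m$ subsets of $1:m$. We generate an infinite word. At step $t$, let $q$ be the posterior of $\Theta$ given $Y_{1:t-1}$, and put $u:=q(A_t)$. There are three types of step.

- **(a)** If $\eta<\max q<1$, then $Y_t$ reveals whether $\Theta$ equals the first most likely label.
- **(b)** If $\max q\le\eta$ and $|u-u^*|\le\eta$, then $Y_t=y\in\{-1,1\}$ with conditional probability $(u+y\eta)/(2u)$ when $\Theta\in A_t$, and $(1-u-y\eta)/(2(1-u))$ when $\Theta\notin A_t$.
- **(c)** In all other cases $Y_t=0$.

In a step of type (b), the two symbols are equally likely given the past. The posterior probability of $A_t$ becomes $U=u+Y_t\eta$. The symbol depends on $\Theta$ only through the event $\{\Theta\in A_t\}$, so the information gained about $\Theta$ is exactly $J(U)$.

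The total expected information is at most $\ln m$. By (10), the expected number of steps of type (b) is finite. Each step of type (a) turns $q$ into a point mass with conditional probability greater than $\eta$, after which all steps have type (c). The expected number of steps of type (a) is therefore at most $1/\eta$.

If $q$ is not a point mass, the next $2^m$ steps cannot all have type (c). Otherwise $q$ would remain unchanged, with $\max q\le\eta$. Adding labels one at a time would then produce a set of mass within $\eta$ of $u^*$, and this set would trigger a step of type (b). It follows that $q$ is almost surely a point mass after finitely many steps. Hence the total expected information equals $\ln m$.

Steps of type (a) contribute at most $(\ln2)/\eta$ to this total, and steps of type (c) contribute nothing. Every term $-\mathbb E[\ln\zeta_t|Y_{1:t-1}]$ is nonnegative by Jensen's inequality. Applying (10) to the steps of type (b) gives
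$$
-\sum_{t=1}^\infty\mathbb E\ln\zeta_t\ge\gamma'\Big(\ln m-\frac{\ln2}\eta\Big)>(\gamma-\varepsilon)\ln m+2
$$
for $m$ large enough.

Truncate the word at a finite length for which the strict inequality persists. Append the symbol $\Theta$, so that the label is a function of the word. Then insert $D-1$ constant symbols after every symbol. Assign the empty set to all the added steps. They have $\zeta_t=1$ and leave the other ratios unchanged, which proves the lemma. ∎
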